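\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Joint Papers First: A Short Proof of the Desk-Rejection Dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many AI conferences allow each author at most $x$ submissions. A desk-rejection is ideal if every author loses exactly the number of papers by which she exceeds this limit. Cao, Li, Liang, Sha, Shi, Song and Zhang proved that an ideal desk-rejection always exists for at most two authors, and that it can fail to exist for any larger number. Their proof has five lemmas and nine cases. We prove the theorem in two short paragraphs, with no lemma, case analysis or outside result. The counterexample works for every number $n\ge3$ of authors and every limit $x$, and it has the fewest papers possible. As complements, we determine which families of teams always admit an ideal solution, give a short proof that both fairness objectives of Cao et al.\ are NP-hard to optimize, and show that their linear programming relaxation is not exact.
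\end{abstract}

\section{Introduction}

\begin{table}[!ht]
\caption{The two proofs of the main theorem. The middle column describes Appendix~A of \cite{cll25}. Here $n$ is the number of authors and $x$ is the submission limit.}\label{tab:compare}
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & {\bf Cao et al.} & {\bf This paper} \\ \hline
Auxiliary lemmas & 5 & none \\ \hline
Categories of authors & 3 & none \\ \hline
Cases for $n\le 2$ & 9 & no case split \\ \hline
Rejection plans tabulated for $n=3$ & 8 & none \\ \hline
Limits covered for $n\ge3$ & $x=n-2$ & every $x\ge1$ \\ \hline
Papers in the counterexample & $x+2$ & $x+1$ (optimal) \\ \hline
\end{tabular}
\end{center}
\end{table}

Faced with growing reviewing loads, conferences such as CVPR, AAAI and KDD have capped the number of submissions per author. The cap applies to people, but it is enforced by removing papers, and papers are shared. A student with one submission can therefore lose it because an adviser submitted too many.

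Cao et al.~\cite{cll25} asked whether a careful choice of rejections can always prevent such losses. Their main theorem \cite[Theorem~4.3]{cll25} says that it can if and only if there are at most two authors. For the positive part, they sort authors into three categories and work through the combinations. For the negative part, they tabulate all rejection plans for a triangle of authors, and then analyze an instance in which each paper omits one author. We know of no other proof in the literature.

Both parts have a direct explanation. If two authors list their joint papers first, each can keep the first $x$ papers on her list, and they never disagree. With three authors, two who respect the limit can together cover all the papers of a third who does not. We contribute the following:
\begin{itemize}
\item We turn these two observations into a complete proof of the main theorem, valid for every submission limit (Theorem~\ref{thm:main}). Table~\ref{tab:compare} compares it with the original.
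\item We explain the threshold: the same argument shows that a family of teams always admits an ideal solution exactly when its members are pairwise nested or disjoint (Proposition~\ref{prop:laminar}).
\item We revisit the other two theorems of \cite{cll25}. One short reduction proves NP-hardness for both fairness metrics (Theorem~\ref{thm:np}), and an instance with three papers refutes the exactness of the linear relaxation (Example~\ref{ex:lp}).
\end{itemize}
The first item does not depend on the other two.

\paragraph{Roadmap.} Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:dilemma} contains the main theorem with its entire proof. Section~\ref{sec:fair} treats the fairness metrics. Section~\ref{sec:case} works through examples, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}

\subsection{Desk Rejection under Submission Limits}

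The model, the notion of an ideal solution and the fairness metrics are due to Cao et al.~\cite{cll25}. Our numbered references to that paper, and our comments on its proofs, concern the arXiv version of February 2025.

Both halves of our proof have antecedents there. Their two-author procedure \cite[Lemmas~A.4 and~A.5]{cll25} already sacrifices solo papers before joint ones. What we add is a description by positions in lists, which removes the categories, the cases and the counting. The obstruction in our counterexample appears for $n=5$ and $x=2$ in \cite[Example~C.2]{cll25}, where it serves to contrast the two fairness metrics and is not used to prove the theorem. We reduce it to its smallest form and apply it to all $n\ge 3$ and all $x$.

Later papers pursue other questions. Li, Song and Zhang~\cite{lsz25} reduce the number of desk-rejections by linear programming and rounding, and evaluate their method on ICLR data. Shah~\cite{s26} designs quotas under which the charge for a paper decreases with its number of authors.

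\subsection{Hypergraph Matching}

If authors are vertices and papers are hyperedges, a set of papers that respects the limit is a hypergraph $b$-matching with all capacities equal to $x$. Laminar hypergraphs are a well-known tractable class for matching problems; see, for example, Bir\'o, Cs\'aji and Schlotter~\cite{bcs25} on stable $b$-matchings. Processing a laminar family in order of size, as we do for Proposition~\ref{prop:laminar}, is a standard device. For general hypergraphs, deciding whether a perfect matching exists is Karp's Exact Cover problem~\cite{k72}. Theorem~\ref{thm:np} is a direct application of his result, and we claim no new technique for it.

\section{Preliminary}\label{sec:prelim}

We fix notation in Section~\ref{sec:notation} and recall the model of \cite{cll25} in Section~\ref{sec:problem}.

\subsection{Notations}\label{sec:notation}

We write $\mathbb{N}_+=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. The size of a finite set $B$ is $|B|$.

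\subsection{Problem Formulation}\label{sec:problem}

\begin{definition}[Submission Limit Problem, {\cite[Definition~3.1]{cll25}}]\label{def:problem}
An instance consists of authors $\mathcal{A}=\{a_1,\dots,a_n\}$, papers $\mathcal{P}=\{p_1,\dots,p_m\}$ and a limit $x\in\mathbb{N}_+$. Paper $p_j$ is written by a nonempty team $A_j\subseteq\mathcal{A}$, and $P_i:=\{p_j : a_i\in A_j\}$ is the set of papers of $a_i$. A set $S\subseteq\mathcal{P}$ of kept papers is feasible if $|S\cap P_i|\le x$ for all $i\in[n]$.
\end{definition}

Requiring nonempty teams loses nothing, since a paper without authors would affect none of the counts. We call a paper \emph{solo} if it has one author, and \emph{joint} otherwise.

\section{The Desk Rejection Dilemma}\label{sec:dilemma}

Section~\ref{sec:ideal} recalls ideal solutions, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:threshold} explains why the threshold lies between two and three authors.

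\subsection{Ideal Desk-Rejection}\label{sec:ideal}

\begin{definition}[Ideal desk-rejection, {\cite[Definition~4.1]{cll25}}]\label{def:ideal}
A set $S\subseteq\mathcal{P}$ is an ideal solution if
\[
|S\cap P_i|=\min\{x,|P_i|\}\qquad\text{for all } i\in[n].
\]
\end{definition}

In words, an author within the limit keeps all her papers, and any other author keeps exactly $x$.

\subsection{Hardness of Ideal Desk-Rejection}\label{sec:main}

\begin{theorem}[Main theorem; {\cite[Theorem~4.3]{cll25}}, with Part 2 extended to every limit]\label{thm:main}
For every $x\in\mathbb{N}_+$, the following hold.
\begin{itemize}
\item {\bf Part 1:} Every instance with $n\le2$ authors and limit $x$ has an ideal solution, and an algorithm finds one in $O(m)$ steps.
\item {\bf Part 2:} For every $n\ge3$, some instance with $n$ authors and limit $x$ has no ideal solution. Hence no algorithm can produce one on that instance.
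\end{itemize}
\end{theorem}

\begin{proof}
{\bf Part 1.} Let each author list her joint papers and then her solo papers, each group in order of index. Since $n\le2$, all lists begin with the same sequence of joint papers, so a paper has the same position in every list that contains it. Keep the papers whose position is at most $x$. The papers of $a_i$ have positions $1,\dots,|P_i|$, so she keeps exactly $\min\{x,|P_i|\}$ of them. Building and cutting the lists takes $O(m)$ steps.

{\bf Part 2.} Let $a_1$ write $x+1$ papers, one with $a_2$ and the other $x$ with all of $a_3,\dots,a_n$, and let there be no other papers. Authors $a_2$ and $a_3$ are within the limit, so an ideal solution keeps all their papers. Then $a_1$ keeps $x+1$ papers, a contradiction.
\end{proof}

\begin{remark}
No counterexample has fewer papers, because $S=\mathcal{P}$ is ideal whenever $m\le x$. The statement in \cite{cll25} asks for only one instance for each $n\ge3$. For that, take $x=1$: the two papers with teams $\{a_1,a_2\}$ and $\{a_1,a_3,\dots,a_n\}$ suffice.
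\end{remark}

\subsection{The Origin of the Threshold}\label{sec:threshold}

A family of sets is \emph{laminar} if any two of its members are disjoint or nested. The proof above extends to the following characterization, in which authors without papers are allowed.

\begin{proposition}[Teams that guarantee an ideal solution, proved in Appendix~\ref{app:dilemma}]\label{prop:laminar}
Fix $x\in\mathbb{N}_+$ and a family $\mathcal{T}$ of nonempty subsets of $\mathcal{A}$. The following are equivalent:
\begin{itemize}
\item Every instance with limit $x$ whose teams all belong to $\mathcal{T}$ has an ideal solution.
\item The family $\mathcal{T}$ is laminar.
\end{itemize}
\end{proposition}

The family of all nonempty subsets of $\mathcal{A}$ is laminar exactly when $n\le2$, which accounts for the threshold in Theorem~\ref{thm:main}.

\section{Fairness-Aware Desk-Rejection}\label{sec:fair}

Since an ideal solution may not exist, Cao et al.\ propose minimizing a measure of the authors' losses. We recall their measures in Section~\ref{sec:metrics} and discuss complexity in Section~\ref{sec:np}. In this section, every author has at least one paper.

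\subsection{Fairness Metrics}\label{sec:metrics}

\begin{definition}[Cost and fairness metrics, {\cite[Definitions~5.1, 5.4 and~5.5]{cll25}}]
The cost of $S\subseteq\mathcal{P}$ to author $a_i$ is $c(a_i,S):=1-|S\cap P_i|/|P_i|$. The individual and group fairness metrics are
\[
\zeta_{\mathrm{ind}}(S):=\max_{i\in[n]}c(a_i,S),
\qquad
\zeta_{\mathrm{group}}(S):=\frac1n\sum_{i\in[n]}c(a_i,S).
\]
\end{definition}

The proceedings version of \cite{cll25} calls these worst-case fairness and average fairness.

\subsection{Hardness of Fairness Optimization}\label{sec:np}

\begin{theorem}[Hardness of both metrics, proved in Appendix~\ref{app:fair}]\label{thm:np}
Minimizing $\zeta_{\mathrm{ind}}$ over feasible sets is NP-hard, even for $x=1$. The same holds for $\zeta_{\mathrm{group}}$.
\end{theorem}

\begin{remark}
Hardness for $\zeta_{\mathrm{ind}}$ is stated in \cite[Theorem~5.11]{cll25}. The reduction given there sets $x=m$ and adds a bound on the total number of kept papers. That bound is not part of the problem, and without it keeping every paper is optimal. Our reduction needs no extra constraint.

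For $\zeta_{\mathrm{group}}$, \cite[Theorem~5.16]{cll25} asserts that the linear relaxation has the same optimum as the integer program. Its proof assumes that the vertices of the relaxed polytope are integral. Example~\ref{ex:lp} shows that both the assumption and the assertion fail.
\end{remark}

\section{Case Study}\label{sec:case}

We first illustrate both parts of Theorem~\ref{thm:main}, starting from the instance in \cite[Example~6.1]{cll25}.

\begin{example}
Let $x=25$. Author $a_1$ writes $p_1,\dots,p_{25}$ alone and writes $p_{26}$ with $a_2$.
\end{example}

The two lists are $(p_{26},p_1,\dots,p_{25})$ and $(p_{26})$. Only $p_{25}$ has position greater than $25$, and rejecting it is ideal. Now add a third author to $p_1,\dots,p_{25}$. The result is the instance of Part~2: each of the $26$ papers has an author within the limit, yet one of them must be rejected.

Our second example uses the triangle of \cite[Lemma~A.6]{cll25} to test the linear relaxation.

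\begin{example}\label{ex:lp}
Let $n=m=3$ and $x=1$, with one paper for each pair of authors.
\end{example}

The relaxation in \cite[Definition~5.15]{cll25} maximizes $\sum_{i}|P_i|^{-1}\sum_{p_j\in P_i}r_j$ over $r\in[0,1]^m$, subject to $\sum_{p_j\in P_i}r_j\le x$ for all $i$. Here it reads
\[
\max\ r_1+r_2+r_3
\quad\text{subject to}\quad
r_1+r_2\le1,\quad r_1+r_3\le1,\quad r_2+r_3\le1.
\]
A feasible $0$--$1$ vector has at most one nonzero entry, so the integer optimum is $1$. The feasible point $(\frac12,\frac12,\frac12)$ has value $\frac32$. Hence no optimal solution of the relaxation is integral.

\section{Conclusion}\label{sec:conclusion}

The desk-rejection dilemma follows from one ordering rule and one instance with $x+1$ papers. Listing joint papers first makes the choices of two authors consistent, while two overlapping teams, neither inside the other, can make an ideal outcome impossible. Both fairness metrics are NP-hard to optimize in general. A natural next question is which properties of real coauthorship data, weaker than laminarity, allow them to be optimized efficiently.

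\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.} Appendix~\ref{app:dilemma} proves Proposition~\ref{prop:laminar}, and Appendix~\ref{app:fair} proves Theorem~\ref{thm:np}. Neither is used in the proof of the main theorem.

\section{Missing Proofs in Section 4}\label{app:dilemma}

\begin{proof}[Proof of Proposition~\ref{prop:laminar}]
Suppose that $\mathcal{T}$ is laminar, and take an instance with teams in $\mathcal{T}$. Order the papers by nonincreasing team size, breaking ties by index, and let each author list her papers in this order. Fix a paper $p_j$, an author $a\in A_j$ and an earlier paper $p_k$. If $a\in A_k$, then the two teams are nested, and $|A_k|\ge|A_j|$ gives $A_k\supseteq A_j$. Conversely, $A_k\supseteq A_j$ implies $a\in A_k$. So the papers before $p_j$ on the list of $a$ are exactly the earlier papers whose teams contain $A_j$. This set does not depend on $a$, so $p_j$ has the same position in every list that contains it. Keeping the papers of position at most $x$ leaves each $a_i$ with $\min\{x,|P_i|\}$ papers.

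Suppose that $\mathcal{T}$ is not laminar. Then there are $B,C\in\mathcal{T}$ for which $B\cap C$, $B\setminus C$ and $C\setminus B$ are all nonempty. Take one paper with team $B$ and $x$ papers with team $C$. An author in $B\setminus C$ and an author in $C\setminus B$ are both within the limit, so an ideal solution keeps all $x+1$ papers. An author in $B\cap C$ then exceeds the limit, a contradiction.
\end{proof}

\section{Missing Proofs in Section 5}\label{app:fair}

\begin{fact}[Exact Cover, \cite{k72}]\label{fact:exact}
The following problem is NP-complete. Given nonempty finite sets $A_1,\dots,A_m$ with union $\mathcal{A}$, decide whether some subfamily partitions $\mathcal{A}$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Given an input to Exact Cover, take its elements as the authors, take its sets as the teams of $m$ papers, and put $x=1$. A set $S$ of papers is feasible exactly when its teams are pairwise disjoint. For such a set,
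\[
c(a_i,S)=
\begin{cases}
1-1/|P_i| & \text{if $a_i$ belongs to the team of a paper in $S$,}\\
1 & \text{otherwise.}
\end{cases}
\]
Put $\tau:=\frac1n\sum_{i\in[n]}(1-1/|P_i|)$, a rational number computable in polynomial time. For every feasible $S$, the formula for the cost gives
\[
\zeta_{\mathrm{ind}}(S)<1
\iff
\text{the teams of $S$ partition }\mathcal{A}
\iff
\zeta_{\mathrm{group}}(S)\le\tau.
\]
Thus the minimum of either metric decides Exact Cover, and Fact~\ref{fact:exact} gives NP-hardness.
\end{proof}

\end{document}
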